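\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\impl}{\textsc{MAP-independence Implication}}
\newcommand{\dproblem}[3]{\begin{quote}\begin{flushleft}\textsc{#1}\\
\textbf{Instance: }#2.\\ \textbf{Question: }#3?\end{flushleft}\end{quote}}

\begin{document}

\begin{frontmatter}

\title{A complete calculus for MAP-independence in Bayesian networks}
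\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A most probable explanation is MAP-independent of a set of unobserved variables if no observation of these variables could change it. Such verdicts help to justify a diagnosis. Each is expensive to compute and there are exponentially many sets, so one would like to derive new verdicts from those already established. We determine exactly when this is possible. For every graph, hypothesis set and evidence set, a MAP-independence follows from given ones in all strictly positive networks if and only if certain linear programs, which involve no network parameters, are feasible. This also characterizes the patterns of relevant and irrelevant sets that a graph admits. For one hypothesis variable the criterion reduces to graph separation. For joint hypotheses it yields new inference rules, and the implication problem is \EXP-complete. If the statements may concern different hypothesis and evidence sets, and range over all evidence values, implication becomes undecidable.
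\end{abstract}

\begin{highlights}
\item We give a sound and complete criterion for deriving MAP-independences from a network structure and other MAP-independences.
\item Implication is polynomial for one hypothesis variable, \EXP-complete for joint hypotheses, and undecidable across queries.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A physician who receives a diagnosis from a decision support system will want to know whether it could be overturned by a test that has not been done. In a Bayesian network the diagnosis is usually the MAP explanation: the most probable joint value of the hypothesis variables, given the evidence. Kwisthout \cite{Kwisthout} calls this explanation {\em MAP-independent} of a set of unobserved variables if it stays the same whatever values they turn out to have. He proposes to justify an explanation by telling the user which sets are irrelevant in this sense. The notion is related to the same-decision probability \cite{Choi}, and is offered as an alternative to Pearl's identification of irrelevance with conditional independence \cite{PearlPaz}.

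Conditional independence is useful largely because one can {\em reason} about it. The independences that a graph guarantees are exactly those given by d-separation \cite{GeigerPearl88}, and finding them takes no arithmetic. MAP-independence depends on the parameters, and a threshold version of testing a single set is already $\textrm{co-}\mathsf{NP^{PP}}$-complete \cite{Kwisthout}. A full justification involves exponentially many sets. Renooij \cite{Renooij} and Valero-Leal and colleagues \cite{Valero22,Valero23} therefore studied properties by which one verdict settles others, based on set inclusion and conditional independence, and used them to prune the search. Similar graphical arguments compare values of information \cite{PohHorvitz} and fix parts of a MAP explanation in advance \cite{Bolt}. These results give sufficient conditions. To our knowledge it has been open what the full set of valid inferences is, and even whether it is decidable.

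There is reason to doubt decidability. Conditional independence has no finite axiomatization in the sense of Studen\'y \cite{Studeny}. Its implication problem is undecidable \cite{Li22,KuhneYashfe}, even when the premises are just two network structures \cite{Li24}. MAP-independence consists of inequalities between sums of products over domains of unbounded size, and a recent preprint reports undecidability for two related kinds of inequality, bag query containment and linear information inequalities \cite{Bag}.

In this paper we show that MAP-independence nevertheless has a complete calculus, in the setting in which it was introduced: one graph, one hypothesis set, and one body of evidence. Our main result (Theorem~\ref{thm:main}) is that every valid inference has a finite combinatorial {\em certificate}, a weighted schedule for resampling parts of the network. We prove soundness with relative entropy, in the tradition of Shearer's lemma and the entropic approach to Brascamp--Lieb inequalities \cite{Chung,Carlen}. For completeness we turn a dual solution of a linear program into a Bayesian network on the given graph. It follows that inclusion and d-separation suffice for one hypothesis variable. They do not suffice for two. In general the problem is \EXP-complete (Theorem~\ref{thm:exp}), so MAP-independence has no polynomial-time analogue of d-separation for this task. Without the restriction to one query it is undecidable (Theorem~\ref{thm:undec}).

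Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:infer} presents inferences that go beyond inclusion and d-separation. Section~\ref{sec:formal} contains the formal problem, the theorems and their proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notation}
\label{sec:prelim}

A Bayesian network consists of a directed acyclic graph $G$ and a conditional probability table (CPT) for each node. Throughout, domains are finite but otherwise unrestricted, and all CPT entries are {\em strictly positive}, so that every observation is possible. The nodes are partitioned into a non-empty hypothesis set $\bH$, an evidence set $\bE$ with value $\be$, and intermediate nodes $\bI$. The {\em family} $F_v$ of a node $v$ consists of $v$ and its parents.

For a value $\br$ of $\bR\subseteq\bI$, let $\MAP(\br)$ be the set of all $\bh$ that maximize $\Pr(\bh,\br,\be)$. We write $\MAP(\varnothing)$ when only $\be$ is observed. We say that $\bH$ is MAP-independent of $\bR$ given $\be$, or briefly that $\bR$ is {\em irrelevant}, if $\MAP(\br)$ is the same for all $\br$. The following property is known \cite{Renooij,Valero23}; we include the argument to cover ties.

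\begin{lemma}\label{lem:subset}
If $\bR$ is irrelevant, then $\MAP(\bz)=\MAP(\varnothing)$ for every value $\bz$ of every subset of $\bR$.
\end{lemma}
\begin{proof}
$\Pr(\bh,\bz,\be)$ is a sum of functions $\Pr(\bh,\br,\be)$ of $\bh$ that all have the same set of maximizers. The sum has that set of maximizers too.
\end{proof}

We write $D(\mu\|\nu)=\Ex_\mu\log(\mu/\nu)$ for relative entropy. We use its non-negativity, its chain rule, and the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
D(\mu\|\nu)\ \ge\ \Ex_\mu f-\log\Ex_\nu\exp f .
\end{equation}
\EXP\ is the class of problems decidable in time $2^{\mathrm{poly}(n)}$. It strictly contains $\mathsf{P}$, and it equals alternating polynomial space \cite{Chandra}.

\section{Inferring MAP-independence}
\label{sec:infer}

Inclusion and conditional independence give two basic rules.
\begin{itemize}
\item[(B1)] A subset of an irrelevant set is irrelevant.
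\item[(B2)] If $\bS$ is irrelevant and $\bS\cup\bE$ d-separates $\bS'$ from $\bH$, then $\bS\cup\bS'$ is irrelevant.
\end{itemize}
Both have a single premise. With a joint hypothesis, however, different premises can protect different parts of the explanation. Consider the graph
\[
P_1\leftarrow H_1\leftarrow X\rightarrow H_2\rightarrow P_2
\]
with $\bH=\{H_1,H_2\}$, and ignore ties for the moment. Suppose that $\{P_1,X\}$ and $\{P_2\}$ are irrelevant. By the first premise $H_1$ keeps its value whatever else is known. Once $H_1$ is fixed, $P_1$ says nothing about $H_2$, and by the second premise $H_2$ keeps its value as well. So $\{P_1,P_2\}$ is irrelevant. The basic rules do not give this, since no node can be d-separated from $\bH$.

Our running example needs more than fixing one variable after another. It has arcs $H_1\to X_i\to E_i\leftarrow H_2$ for $i=1,\dots,4$, with the $E_i$ observed, and arcs $H_1\to P_1$ and $H_2\to P_2$. Suppose that
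\begin{equation}\label{eq:example}
\{P_1,X_1,X_2\},\quad\{P_1,X_3,X_4\},\quad\{P_2,X_1,X_3\},\quad\{P_2,X_2,X_4\}
\end{equation}
are irrelevant, and fix values of $P_1$ and $P_2$. Changing $H_1$ away from the MAP explanation multiplies the joint probability by a factor $\alpha\prod_i a_i(X_i)$. Changing $H_2$ multiplies it by a factor $\beta\prod_i b_i(X_i)$. Given the MAP explanation and the evidence, the $X_i$ are independent. The first premise thus gives $\alpha\,(\max a_1)(\max a_2)(\Ex a_3)(\Ex a_4)\le1$, and the other three give similar bounds. Multiplying all four and using
\[
(\Ex\,a_ib_i)^2\ \le\ (\max a_i)(\Ex b_i)\cdot(\Ex a_i)(\max b_i)
\]
yields $\alpha\beta\prod_i\Ex\,a_ib_i\le1$. So changing both variables does not help. Changing only one is excluded by a single premise. Again $\{P_1,P_2\}$ is irrelevant.

In this argument each premise has weight one half, and each average over an $X_i$ is shared between the two hypothesis variables. We will show that all valid inferences arise from sharing averages. In a general graph the averaged parts touch each other, so we must also record the order of averaging and the values that each part sees on its boundary.

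\section{Formal problem definition and results}
\label{sec:formal}

\dproblem{\impl}
{A directed acyclic graph $G$ with nodes partitioned into $\bH$, $\bE$ and $\bI$; premises $\bR_1,\dots,\bR_k\subseteq\bI$ with $k\ge1$; a set $\bR\subseteq\bI$}
{Is $\bR$ irrelevant for every network on $G$ and every value $\be$ for which $\bR_1,\dots,\bR_k$ are irrelevant}

\noindent The case without premises is obtained by taking $\bR_1=\varnothing$.

Let $A$ consist of $\bH\cup\bE\cup\bR$ and all their ancestors. Put $W=A\cap\bI$ and $\bS_j=\bR_j\cap A$. The marginal distribution of $A$ is the product of the CPTs of its nodes. From now on, families are those of nodes in $A$. Adjacency and connectedness refer to the {\em moral graph} of $A$, in which two nodes are adjacent if they share a family. For $C\subseteq W$, the boundary $\partial C$ is the set of neighbours of $C$ in $W\setminus C$.

Fix a non-empty set $Y\subseteq\bH$, which stands for the variables on which a rival explanation differs from the MAP explanation. Its connected components are called {\em blocks}. The following definitions depend on $Y$.

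\paragraph{Operations}
A {\em comparison} is a pair $(j,Z)$, where $1\le j\le k$ and $Z$ is a non-empty union of blocks. Its {\em regions} are the connected components of $W\setminus\bS_j$ that contain a neighbour of $Z$. It is {\em admissible} if none of its regions meets $\bR$. An {\em operation} is a triple $o=(j,Z,C)$, where $C=C_o$ is a region of $(j,Z)$. It is admissible if $(j,Z)$ is. Let $T_o$ be the set of neighbours of $Z$ in $C\cup\partial C$. Note that $\partial C\subseteq\bS_j$ and $T_o\cap C\ne\varnothing$.

\paragraph{Runs}
Start with the labelling that gives every node of $W$ the label $0$. An admissible operation $o$ may be performed when the current labelling $x$ is $0$ on $T_o$. We then call the pair $q=(o,x|_{\partial C_o})$ a {\em step}, and give every node of $C_o$ the label $q$. A {\em run} is a possibly empty sequence of steps obtained in this way. Every step removes a label $0$, so a run has at most $|W|$ steps and repeats no operation. Let $Q$ be the finite set of steps that occur in runs.

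\paragraph{Tests}
A {\em test} is a triple $\tau=(j,Z,s)$, where $(j,Z)$ is admissible and $s$ labels each $v\in\bS_j$ with $0$ or with a step in $Q$ whose region contains $v$. We require that $s$ is $0$ on the neighbours of $Z$, and that $((j,Z,C),s|_{\partial C})\in Q$ for every region $C$ of $(j,Z)$. These pairs are the steps of $\tau$.

\paragraph{Certificates}
A {\em certificate} for $Y$ consists of weights $\lambda_\tau\ge0$ on the tests and a probability distribution $p$ on the runs, such that
\begin{align}
\sum_{\tau:\ y\in Z_\tau}\lambda_\tau&=1 &&\text{for all }y\in Y,\tag{C1}\\
\sum_{\tau\ni q}\lambda_\tau&\le\sum_{\rho\ni q}p_\rho &&\text{for all }q\in Q.\tag{C2}
\end{align}

Informally, a step resamples a region, and a label names the sample that a node currently holds. A test is one use of a premise. Condition (C1) says that the tests account for each changed variable once. Condition (C2) says that the runs supply the samples that the tests need.

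In the running example, take $Y=\{H_1,H_2\}$. Each premise in \eqref{eq:example} gives a test with $s=0$, whose two regions are the unobserved nodes $X_i$. We give these tests weight $1/2$. One run performs the four operations for $H_1$ and another those for $H_2$, each with probability $1/2$. Fractional weights are necessary: any test for $H_1$ shares a region with any test for $H_2$, and no run can resample that region twice.

\begin{theorem}\label{thm:main}
An instance of \impl\ is a yes-instance if and only if every non-empty $Y\subseteq\bH$ has a certificate.
\end{theorem}

\subsection{Soundness}

We prove a quantitative statement, which also applies when the premises hold only up to a factor. Let $\bh$ and $\bh^*$ differ exactly on $Y$. Let $\bh_Z$ agree with $\bh$ on $Z$ and with $\bh^*$ elsewhere, and put
\[
\kappa(j,Z)=\max_{\bz}\frac{\Pr(\bh_Z,\bz,\be)}{\Pr(\bh^*,\bz,\be)},
\]
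where $\bz$ ranges over the values of $\bS_j$.

\begin{proposition}\label{prop:sound}
If $(\lambda,p)$ is a certificate for $Y$, then for every network on $G$ and all $\be$ and $\br$,
\[
\frac{\Pr(\bh,\br,\be)}{\Pr(\bh^*,\br,\be)}\ \le\ \prod_\tau\kappa(j_\tau,Z_\tau)^{\lambda_\tau}.
\]
\end{proposition}

\begin{proof}
Let $\mu=\Pr(W\mid\bh,\br,\be)$ and $\nu=\Pr(W\mid\bh^*,\br,\be)$, and draw $X^0$ from $\mu$. For $v\in A$ and a value $\bx$ of $W$, let $\phi_v(\bx)$ be the logarithm of the ratio of the CPT entries of $v$ at $(\bh,\bx,\be)$ and at $(\bh^*,\bx,\be)$. It vanishes unless $F_v$ meets $Y$. A family meets at most one block, so
\[
w(Z)=\sum_{v:\ F_v\cap Z\neq\varnothing}\Ex\,\phi_v(X^0)
\]
is additive over blocks. By the definition of relative entropy,
\begin{equation}\label{eq:target}
\log\frac{\Pr(\bh,\br,\be)}{\Pr(\bh^*,\br,\be)}=w(Y)-D(\mu\|\nu).
\end{equation}

For $o=(j,Z,C)$, let $\Phi_o$ be the sum of the $\phi_v$ for which $F_v$ meets both $Z$ and $C$. It depends only on the values on $T_o$. Given $\bh^*$, $\be$ and $W\setminus C$, the distribution of $C$ depends only on the value $\mathbf{b}$ of $\partial C$. Call it $K_C(\cdot\mid\mathbf{b})$, and put
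\[
\psi_o(\mathbf{b})=\log\sum_{\mathbf{c}}K_C(\mathbf{c}\mid\mathbf{b})\exp\Phi_o(\mathbf{c},\mathbf{b}).
\]
The components of $W\setminus\bS_j$ are independent given $\bh^*$, $\be$ and a value $\bz$ of $\bS_j$, and a family meets at most one of them. Moreover, $\bh_Z$ agrees with $\bh$ on the families that meet $Z$, and with $\bh^*$ on the others. Hence
\begin{equation}\label{eq:factor}
\log\frac{\Pr(\bh_Z,\bz,\be)}{\Pr(\bh^*,\bz,\be)}
=\sum_{C}\psi_{(j,Z,C)}(\bz_{\partial C})
+\sum_{\substack{v:\ F_v\cap Z\ne\varnothing\\F_v\cap W\subseteq\bS_j}}\phi_v(\bz),
\end{equation}
where $C$ ranges over the regions of $(j,Z)$.

We now realize all labels on one probability space, by recursion on their nesting depth. For a labelling $b$, let $X[b]$ be the random assignment that gives node $v$ the value $X^{b(v)}_v$. For $q=(o,b)\in Q$, draw $X^q$ from $K_{C_o}(\cdot\mid X[b])$, using an independent random seed reserved for $q$. Define
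\[
g(q)=\max\bigl\{0,\ \Ex\,\Phi_o(X^0)-\Ex\,\psi_o(X[b])\bigr\}.
\]

Consider a run $\rho$ with successive labellings $x_0,x_1,\dots$, and let $\mu_i$ be the distribution of $X[x_i]$, so that $\mu_0=\mu$. Let $q=(o,b)$ be step $i$, with region $C$. The assignment $X[x_{i-1}]$ depends only on $X^0$ and the seeds of earlier steps of $\rho$. So $X[x_i]$ is obtained from it by resampling $C$ from $K_C$. As $C$ avoids $\bR$, this kernel is also the conditional distribution of $C$ under $\nu$. By the chain rule,
\[
D(\mu_{i-1}\|\nu)-D(\mu_i\|\nu)=\Ex\,D\bigl(\mu_{i-1}(C\mid W\setminus C)\,\big\|\,K_C\bigr).
\]
The right-hand side is non-negative. By \eqref{eq:gibbs} it is at least $\Ex\,\Phi_o(X[x_{i-1}])-\Ex\,\psi_o(X[b])$. Since $x_{i-1}$ is $0$ on $T_o$, it is therefore at least $g(q)$. Summing over the run gives
\begin{equation}\label{eq:run}
\sum_{q\in\rho}g(q)\le D(\mu\|\nu).
\end{equation}

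Next consider a test $\tau=(j,Z,s)$. Substitute $\bz=X[s]$ in \eqref{eq:factor} and take expectations. Since $s$ is $0$ on the neighbours of $Z$, the last sum is evaluated at $X^0$, and we obtain
\[
\log\kappa(j,Z)\ \ge\ w(Z)-\sum_{q\in\tau}g(q).
\]
Multiply by $\lambda_\tau$ and sum over all tests. By (C1), (C2) and \eqref{eq:run}, the result is at least $w(Y)-D(\mu\|\nu)$. With \eqref{eq:target} this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $\Longleftarrow$]
Assume that the premises are irrelevant, and let $M=\MAP(\varnothing)$. If $\bh^*\in M$, then all $\kappa(j,Z)\le1$ by Lemma~\ref{lem:subset}, whatever $\bh$ is. So $M\subseteq\MAP(\br)$ for every $\br$. If $\bh\notin M$, choose $\bh^*\in M$ at minimum Hamming distance from $\bh$. Every $\bh_Z$ is closer to $\bh$ and thus lies outside $M$. Then all $\kappa(j,Z)<1$, and $\bh\notin\MAP(\br)$. Hence $\MAP(\br)=M$ for every $\br$.
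\end{proof}

\subsection{Completeness}

Suppose that $Y$ has no certificate. By Farkas' lemma there are real numbers $w_y$ for $y\in Y$ and $g(q)\ge0$ for $q\in Q$ such that, writing $w(Z)=\sum_{y\in Z}w_y$,
\begin{align}
\sum_{q\in\tau}g(q)&>w(Z_\tau)&&\text{for every test }\tau,\tag{D1}\\
\sum_{q\in\rho}g(q)&<w(Y)&&\text{for every run }\rho.\tag{D2}
\end{align}
Farkas' lemma gives (D1) with weak inequality, and lowering every $w_y$ slightly makes it strict. The empty run shows that $w(Y)>0$.

Let $O$ consist of the admissible operations and the operations whose region meets $\bR$. For $o\in O$ and a labelling $b$ of $\partial C_o$, write $[o,b]=(o,b)$ if this pair is in $Q$, and $[o,b]=\bot$ otherwise. Fix $L>\sum_y|w_y|$ and set $g(\bot)=L$.

We will build a network in which changing $Z$ adds $w(Z)$ to a score, while the unchanged explanation can collect $g(q)$ by performing step $q$. By (D1) it then wins under each premise, and by (D2) it loses when $\bR$ is observed. The difficulty is that local conditions must force the collected steps to form a run, while a step must remain possible next to {\em arbitrary} observed values. The next lemma achieves both. Its use of bounded local memory to recover a global order is reminiscent of asynchronous automata \cite{Zielonka}. A {\em link} is a pair $\{u,v\}$ of equal or adjacent nodes of $W$.

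\begin{lemma}\label{lem:records}
There exist the following objects:
\begin{itemize}
\item finite sets $D_v$ for $v\in W$, whose elements carry labels in $\{0,\bot\}\cup Q$, each with a distinguished {\em blank} element labelled $0$;
\item for each link $\{u,v\}$, a condition on $(d_u,d_v)\in D_u\times D_v$;
\item for each $o\in O$, a non-negative {\em reward} that depends only on $d_{a_o}$, for some node $a_o\in C_o\cap T_o$.
\end{itemize}
They have the following properties for all $d\in\prod_{v}D_v$.
\begin{enumerate}
\item[(i)] If $d$ is blank everywhere, it satisfies all links and all rewards are zero.
\item[(ii)] Let $d$ be blank on $T_o$, with labels $b$ on $\partial C_o$. Then $d$ can be changed within $C_o$ so that the reward of $o$ increases by $g([o,b])$, the other rewards are unchanged, and every satisfied link remains satisfied.
\item[(iii)] If $d$ satisfies all links and is blank on $\bR$, its total reward is $\sum_{q\in\rho}g(q)$ for some run $\rho$.
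\end{enumerate}
\end{lemma}

\begin{proof}
A {\em pattern} is a cyclic sequence $\gamma=(o_1,v_1,\dots,o_m,v_m)$ of $m\ge2$ distinct operations in $O$, alternating with nodes of $W$. There are finitely many patterns. A {\em record} $\alpha$ of $o$ consists of:
\begin{itemize}
\item a number $\ell_v(\alpha)\in\{0,\dots,|O|\}$ for each $v\in C_o\cup\partial C_o$, equal to $0$ for $v\in T_o$;
\item a labelling $b_\alpha:\partial C_o\to\{0,\bot\}\cup Q$;
\item a counter $c_\gamma(\alpha)$ modulo $m+1$ for each pattern $\gamma$ that contains $o$, where $m$ is the number of operations in $\gamma$.
\end{itemize}
The {\em name} of $\alpha$ is $[o,b_\alpha]$. Let $D_v$ be the set of lists of records of distinct operations whose regions contain $v$. The empty list is blank, and the label of any other list is the name of its last record. Choose any $a_o\in C_o\cap T_o$. The reward of $o$ is $g$ of the name of the record of $o$ in $d_{a_o}$, or zero if there is none.

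For a record $\alpha$ of $o$ and $v\in C_o\cup\partial C_o$, say that $\alpha$ {\em saw $\beta$ at $v$} if $\beta$ is among the first $\ell_v(\alpha)$ entries of $d_v$. The link $\{u,v\}$ is satisfied if the following hold for every record $\alpha$ in $d_u$, with $o$ its operation, and likewise with $u$ and $v$ exchanged.
\begin{enumerate}
\item[(a)] If $v\in C_o$, then $\alpha$ is entry number $\ell_v(\alpha)+1$ of $d_v$.
\item[(b)] If $v\in\partial C_o$, then $d_v$ has a prefix of length $\ell_v(\alpha)$, and its label is $b_\alpha(v)$.
\item[(c)] For each $\beta\ne\alpha$ in $d_v$, either $\alpha$ saw $\beta$ at $v$ or $\beta$ saw $\alpha$ at $u$.
\item[(d)] If $\alpha$ saw a record $\beta$ of $o'$ at $v$, then $c_\gamma(\alpha)=c_\gamma(\beta)+1$ for every pattern $\gamma$ in which $o',v,o$ are consecutive.
\end{enumerate}
Property (i) is immediate.

For (ii), form the record $\alpha$ of $o$ with $\ell_v(\alpha)=|d_v|$ and $b_\alpha=b$. In each pattern $\gamma$ that contains $o$, exactly one pair $o',v$ directly precedes $o$. If $d_v$ contains a record $\beta$ of $o'$, put $c_\gamma(\alpha)=c_\gamma(\beta)+1$, and otherwise put $c_\gamma(\alpha)=0$. Append $\alpha$ to each list in $C_o$ that has no record of $o$. This includes the blank list at $a_o$, so the rewards change as stated.

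Let $\{u,v\}$ be a link that was satisfied. For an old record in $d_u$, appending preserves (a) and (b), and by these conditions it does not change what that record saw at $v$. So (d) is preserved. So is (c), because if $\alpha$ was appended to $d_v$, it saw all old entries of $d_u$. Now suppose that $\alpha$ was appended to $d_u$. It satisfies (b), (c) and (d) by construction. If $v\in C_o$, then $d_v$ had no record of $o$, since otherwise (a) would have placed one in $d_u$. So $\alpha$ was appended to $d_v$ as well, and (a) holds.

For (iii), regions are connected, so by (a) a record that occurs anywhere occurs throughout its region. Each operation therefore has at most one record. The operations with a record avoid $\bR$ and are thus admissible. By (a), no record saw itself. Suppose that $\alpha_1,\dots,\alpha_m$ are distinct and that $\alpha_{i+1}$ saw $\alpha_i$ at $v_i$, cyclically. Their operations and the $v_i$ form a pattern. Adding (d) around this pattern gives $m\equiv0\pmod{m+1}$, which is false. So we can order the records such that each comes after all those it saw.

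By (a), every list is increasing in this order. Let $\alpha$ be a record of $o$ and let $v\in C_o\cup\partial C_o$. By (c), the entries of $d_v$ that precede $\alpha$ are exactly the first $\ell_v(\alpha)$. Now perform the operations in this order. By induction, when we reach $\alpha$, node $v$ carries the label of that prefix. This label is $0$ on $T_o$, and by (b) it is $b_\alpha(v)$ on $\partial C_o$. So $o$ may be performed, and the resulting step is the name of $\alpha$. The names therefore form a run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $\Longrightarrow$]
We construct a counterexample from (D1) and (D2). Each $v\in A$ has a {\em content} $d_v\in D_v$ and a {\em switch} that is on or off. For $v\in W$ we take $D_v$ from Lemma~\ref{lem:records}. For $y\in Y$ we take $D_y=\{0,1\}$, and for the remaining nodes a singleton.

\medskip\noindent{\em Scores.}
Let $\Lambda$ exceed the largest possible total reward. Assign each link to a family that contains it. Assign each $o=(j,Z,C)\in O$ to a family that contains $a_o$ and a node of $Z$. Let $m_y$ be the number of families that contain $y$. The score $U_v(d)$ depends only on the contents on $F_v$, and is the sum of:
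\begin{enumerate}
\item $-\Lambda$ for each violated link assigned to $F_v$;
\item the rewards of the operations assigned to $F_v$;
\item the amount $(w_v-Lm_v)\,d_v$, if $v\in Y$;
\item a {\em refund} of $L\,|F_v\cap Y|$, if $d$ is $1$ on $F_v\cap Y$ and blank on $F_v\cap W$.
\end{enumerate}
For $N\subseteq A$, put $U_N=\sum_{v\in N}U_v$.

\medskip\noindent{\em Claim 1. Let $\bH\cup\bE\subseteq N\subseteq A$, and let $Z=\{y\in Y:d_y=1\}$ be non-empty. For each $j$ there is a $d'$ that is $0$ on $Y$, agrees with $d$ on $\bS_j$, and has $U_N(d')>U_N(d)$.}

Terms 3 and 4 contribute $w(Z)$ to $U_N(d)$, minus $L$ for each pair $(y,v)$ with $y\in Z\cap F_v$ such that $v\notin N$ or $v$ pays no refund. They contribute nothing once $Y$ is set to $0$. If there is such a pair, setting $Y$ to $0$ is already an improvement.

Otherwise $Z$ is a union of blocks, $d$ is blank on the neighbours of $Z$ in $W$, and $N$ contains every $v$ whose family meets $Z$. In particular, the rewards of the operations $(j,Z,C)\in O$ count towards $U_N$. Set $Y$ to $0$, at a loss of $w(Z)$. If $(j,Z)$ is not admissible, apply Lemma~\ref{lem:records}(ii) to a region that meets $\bR$, and gain at least $L$. If it is admissible, apply (ii) to all its regions in turn. This is possible because they are disjoint and their boundaries lie in $\bS_j$. If one of the resulting names is $\bot$, we again gain at least $L$. If none is, the names are the steps of a test, obtained by taking the labels of $d$ on the boundaries and $0$ elsewhere. Then (D1) shows that we gain more than $w(Z)$.

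\medskip\noindent{\em Claim 2. Let $d^1$ be $1$ on $Y$ and blank on $W$. If $d$ is $0$ on $Y$ and blank on $\bR$, then $U_A(d)<U_A(d^1)$.}

We have $U_A(d^1)=w(Y)>0$. If $d$ violates a link, then $U_A(d)<0$. Otherwise the claim follows from Lemma~\ref{lem:records}(iii) and (D2).

\medskip\noindent{\em Probabilities.}
Let $\delta>0$ be a lower bound on the finitely many gaps in the two claims. Let $\Delta$ be the number of content vectors, and let $\bar U$ be an upper bound on all $U_v$. Choose $t$ with $\exp(t\delta)>2^{|A|}\Delta$, and let $0<\varepsilon<1$. The content of each $v\in A$ is uniform and independent of its parents. Its switch is on with probability
\[
\tfrac12\exp\bigl(t\,(U_v(d)-\bar U)\bigr),
\]
multiplied by $\varepsilon$ if some parent is off. Nodes outside $A$ are independent fair coins. These are strictly positive CPTs on $G$. The probability that the contents are $d$ and that exactly the switches in $N$ are on equals
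\begin{equation}\label{eq:prob}
c_N\,\theta(d,N)\exp\bigl(t\,U_N(d)\bigr),\qquad 2^{-|A|}\le\theta(d,N)\le1,
\end{equation}
where $c_N$ does not depend on $d$.

Let $\be$ have all switches on. Let $\bh^*$ and $\bh^1$ have all switches on, with contents $0$ and $1$ on $Y$, respectively. Let $\bh\ne\bh^*$ have all switches on, and let $\bz$ be a value of $\bS_j$. Fix a set $N$ compatible with $(\bh,\bz,\be)$ and apply Claim 1 to the compatible $d$ with the highest score. By \eqref{eq:prob} and the choice of $t$, the single vector $d'$ outweighs all compatible $d$ together. Summing over $N$ gives
\begin{equation}\label{eq:premise}
\Pr(\bh,\bz,\be)<\Pr(\bh^*,\bz,\be),
\end{equation}
whatever $\varepsilon$ is.

Let $\br$ be blank with all switches on. By Claim 2, the contribution of $N=A$ to $\Pr(\bh^*,\br,\be)$ is smaller than its contribution to $\Pr(\bh^1,\br,\be)$. Neither depends on $\varepsilon$. Every node of $A$ lies in $\bH\cup\bE\cup\bR$ or is an ancestor of it. So for any other compatible $N$, some node is on while one of its parents is off, and the contribution is at most $\varepsilon$. For small $\varepsilon$ we therefore have $\Pr(\bh^1,\br,\be)>\Pr(\bh^*,\br,\be)$.

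Finally, split each off value of each hypothesis variable into $B$ equally likely copies, which its children treat alike. This leaves the probabilities of explanations with all switches on unchanged. Every other explanation now has probability at most $1/B$. For large $B$, \eqref{eq:premise} shows that $\bh^*$ is the unique MAP explanation for every value of every $\bS_j$, and hence of every $\bR_j$. All premises are irrelevant, and $\MAP(\varnothing)=\{\bh^*\}$. Since $\bh^*\notin\MAP(\br)$, Lemma~\ref{lem:subset} shows that $\bR$ is not irrelevant.
\end{proof}

\subsection{Single hypotheses and patterns of relevance}

For one hypothesis variable, the basic rules cannot be improved.

\begin{corollary}\label{cor:single}
Let $\bH=\{H\}$. Then $\bR$ follows from $\bR_1,\dots,\bR_k$ if and only if, for some $j$, every path from $H$ to $\bR$ in the moral graph of $A$ contains a node of $\bR_j\cup\bE$, possibly its last node. In this case implication is decidable in polynomial time, and {\rm(B1)} and {\rm(B2)} are complete.
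\end{corollary}
\begin{proof}
The path condition says that $(j,\{H\})$ is admissible. A certificate needs at least one test, so the condition is necessary. If it holds, then $\bS_j\cup\bE$ d-separates $H$ from $\bR\setminus\bS_j$, by the moralization criterion \cite{Lauritzen}. The basic rules lead from $\bR_j$ to $\bS_j$, then to $\bS_j\cup\bR$, and then to $\bR$.
\end{proof}

The direct product construction, familiar from conditional independence \cite{GeigerPearl93}, turns Theorem~\ref{thm:main} into a description of everything that a graph says about relevance.

\begin{corollary}
Fix $G$, $\bH$ and $\bE$. A non-empty collection $\mathcal{R}$ of subsets of $\bI$ is the collection of irrelevant sets for some network on $G$ and some $\be$ if and only if it contains every $\bR$ that has certificates for all $Y$, with the members of $\mathcal{R}$ as premises.
\end{corollary}
\begin{proof}
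Necessity is soundness. Conversely, take a counterexample for each $\bR\notin\mathcal{R}$. Run these networks independently, and let each node take the tuple of its values. This is a network on $G$ whose MAP sets are products. So a set is irrelevant exactly when it is irrelevant in every factor. If $\mathcal{R}$ contains all subsets, take independent variables.
\end{proof}

\subsection{Computational complexity}

Theorem~\ref{thm:main} gives an algorithm: for each $Y$, list the runs and tests and solve (C1) and (C2). We show that exponential time is unavoidable, by a reduction from the following problem.

\dproblem{Balanced Sat}
{A CNF formula with a distinguished variable $z$ and three disjoint lists $X_1,X_2,X_3$ of other variables, called registers}
{Is there a distribution on the satisfying assignments with $\Pr(z=0,X_i=\xi)=\Pr(z=1,X_i=\xi)$ for all $i$ and $\xi$}

\begin{lemma}
\textsc{Balanced Sat} is \EXP-hard.
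\end{lemma}
\begin{proof}
Take an alternating polynomial-space machine with binary branching, whose configurations include a clock that makes all computations halt. A {\em move} is a triple $\sigma=(x;y_0,y_1)$ of configurations, with source $x$ and targets $y_0,y_1$, of one of three kinds:
\begin{itemize}
\item $x$ is universal and $y_0,y_1$ are its successors;
\item $x$ is existential and $y_0=y_1$ is one of its successors;
\item $x$ is accepting and $y_0=y_1$ is the initial configuration.
\end{itemize}
A set of moves is {\em closed} if it is non-empty and each of its targets is one of its sources. If the input is accepted, the moves between winning configurations form a closed set. Conversely, all sources of a closed set are winning, by induction on the remaining time. They include an accepting configuration and hence the initial one. So a closed set exists exactly when the input is accepted.

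Using auxiliary variables, write a CNF formula that says the following. If $z=1$, the three registers are equal. If $z=0$, they have the form $(\sigma,c)$, $(\sigma,1-c)$ and $(\sigma',c')$, where $c,c'$ are bits, $\sigma,\sigma'$ are moves, and the source of $\sigma'$ is the target $y_c$ of $\sigma$. This is a yes-instance exactly when some distribution on the assignments with $z=0$ gives all three registers the same law. For such a distribution, the possible values of $\sigma$ form a closed set. Conversely, given a closed set, choose a suitable $\sigma'$ in it for each $(\sigma,c)$. With $c$ a fair coin this defines a finite Markov chain. Draw $\sigma$ from a stationary distribution, and let $c,c'$ be independent fair coins. Then the registers have the same law.
\end{proof}

\begin{theorem}\label{thm:exp}
\impl\ is \EXP-complete, even if every node is either a root or an evidence node with two roots as parents.
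\end{theorem}

\begin{proof}
For membership, let $G$ have $n$ nodes. For each $Y$ there are at most $kn2^n$ operations. A run is determined by its sequence of at most $n$ operations, and there are at most $k2^n(|Q|+1)^n$ tests. So the fewer than $2^n$ linear programs can be constructed and solved in exponential time.

For hardness, take an instance of \textsc{Balanced Sat} without empty clauses. We introduce {\em jobs}, arranged in {\em groups}.
\begin{itemize}
\item Each variable has a group of two {\em literal jobs}, one for each truth value. They conflict with each other.
\item Each clause has a group with one job for each of its literals. These conflict with each other, and each conflicts with the literal job that falsifies it.
\item Each register $X_i$ has a group of four {\em readers} $(i,c,a)$, with $c,a\in\{0,1\}$. Reader $(i,c,a)$ conflicts with the literal job $z=1-a$.
\end{itemize}
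An {\em option} of a variable or clause group is any one of its jobs. The two options of a register group are the pairs $\{(i,c,0),(i,c,1)\}$ for $c=0,1$.

We build an undirected graph. Its {\em work nodes} are a hub for each job and, for each conflict, a node joined to the two hubs involved. Let $C_J$ consist of the hub of job $J$ and its conflict nodes. For each group $\Gamma$, add a hypothesis node $H_\Gamma$, joined to a new node $P_\Gamma$ and to all of $C_J$ for $J\in\Gamma$. For each variable in $X_i$, join its hypothesis node and both of its literal hubs to the hubs of all readers of $X_i$.

To obtain $G$, make these nodes roots and replace each edge by a common child in $\bE$. On the roots, the moral graph is the graph just built. Let $\bR$ be the set of all $P_\Gamma$. For each option of each group $\Gamma$, add a premise that consists of $P_\Gamma$ and all work nodes outside the sets $C_J$ of that option. The construction takes polynomial time.

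All blocks are singletons. For a premise of $\Gamma$, only $Z=\{H_\Gamma\}$ is admissible, because the other nodes $P_{\Gamma'}$ are unobserved. Its regions are the sets $C_J$ of the option. So the admissible operations correspond to the jobs of the groups with $H_\Gamma\in Y$. A sequence of distinct such jobs is a run exactly when no two conflict and no literal job comes after a reader of its variable. The step of a literal or clause job has only labels $0$ on its boundary. The step of a reader records exactly which literal jobs of its register occur in the run. Two steps of the readers in one option belong to a common test exactly when they record the same literal jobs.

$\Longrightarrow$\quad Take a balanced distribution and any $Y$. For each assignment, form the run that performs its literal jobs, then one satisfied job of each clause, and then the readers with $a=z$. Omit the groups outside $Y$. This defines $p$. For each literal or clause job, give a test containing it the probability that the job occurs. For each register option and each $\xi$, add weight $\Pr(z=0,X_i=\xi)$ to a test that records the literal jobs of $\xi$ not omitted. Each register option receives total weight $1/2$, so (C1) holds. Balance gives (C2).

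$\Longleftarrow$\quad Take a certificate for $Y=\bH$. The tests of a variable or clause group have total weight $1$, and a run contains at most one of its jobs. By (C2), each run with positive probability contains exactly one. It thus defines a satisfying assignment, and it can contain only the two readers of $X_i$ with $a=z$. The tests of the group of $X_i$ have total weight $1$ and two steps each. So every such run contains both readers, and (C2) is an equality for all reader steps. It follows that $\Pr(z=a,X_i=\xi)$ equals the total weight of the tests of option $c=0$ that record $\xi$. This weight does not depend on $a$, so the distribution is balanced.
\end{proof}

\subsection{Statements about different queries}

So far all statements have shared $\bH$ and $\be$. In the theory of conditional independence, all three arguments vary and a statement covers all evidence values. Accordingly, write $M(\bH;\bR\mid\bE)$, for disjoint sets of variables, if $\bH$ is MAP-independent of $\bR$ given every value of $\bE$. Here no effective calculus exists. Like Li's proof for conditional independence \cite{Li22}, our proof starts from the word problem for finite monoids. We encode the monoid in the maps that send observations to explanations.

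\begin{theorem}\label{thm:undec}
It is undecidable whether finitely many statements $M(\bH;\bR\mid\bE)$ imply another in all strictly positive finite distributions, even if each statement mentions at most five variables.
\end{theorem}

\begin{proof}
It is undecidable whether finitely many equations between words imply a given equation in all finite monoids \cite{Gurevich}. By introducing letters for prefixes and for the empty word, we may assume that each premise has the form $st=w$ for letters $s,t,w$, that the premises include $1s=s$ and $s1=s$ for all letters $s$, and that the conclusion is $u=v$ for letters $u,v$.

Take variables $X_0,\dots,X_3$. We introduce an {\em arrow} $s^{ij}:i\to j$ for each letter $s$ and all distinct $i,j\in\{0,1,2\}$. We add arrows $q,z:3\to0$ and $u',v':3\to1$ and $p:1\to0$. The {\em triangles} are the triples $(s^{ij},t^{jl},w^{il})$, for each premise $st=w$ and distinct $i,j,l$, together with
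\[
(q,u^{01},u'),\qquad(q,v^{01},v'),\qquad(u',p,q),\qquad(v',p,z).
\]
Each arrow $d$ and each triangle $\Theta$ has its own {\em tag} variable $T_d$ or $T_\Theta$. Let $\Theta=(a,b,c)$ with $a:i\to j$, $b:j\to l$ and $c:i\to l$. For each of its arrows $d:m\to m'$, with $m''$ the third index, we impose
\begin{equation}\label{eq:triangle}
M(X_j,X_l,T_\Theta;\,T_d\mid X_i),\qquad M(X_{m'},T_d;\,X_{m''},T_\Theta\mid X_m).
\end{equation}
We also impose $M(X_0,T_z;X_3\mid\varnothing)$ and $M(T_q;X_0,X_3\mid\varnothing)$. The conclusion is $M(X_0,T_q;X_3\mid\varnothing)$.

$\Longrightarrow$\quad Suppose that $u=v$ follows in all finite monoids, and that a distribution satisfies the imposed statements. For $d:m\to m'$, let $F_d(\xi)$ be the set of $X_{m'}$-components of the maximizers of $\Pr(X_{m'},T_d\mid X_m=\xi)$. Fix a triangle as above and a value $\xi$ of $X_i$. Let $J$ be the projection on $(X_j,X_l)$ of the maximizers of $\Pr(X_j,X_l,T_\Theta,T_d\mid\xi)$. A non-empty slice of a set of maximizers is the set of maximizers of the corresponding conditional distribution. So by the first statement in \eqref{eq:triangle} and Lemma~\ref{lem:subset}, $J$ does not depend on $d$. By the second, each non-empty slice of $J$ in which only $X_{m'}$ varies equals $F_d$ of the value of $X_m$. Taking $d=a,b,c$ gives
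\begin{equation}\label{eq:compose}
F_b(\eta)=F_c(\xi)\quad\text{for all }\eta\in F_a(\xi).
\end{equation}

Order the domains and identify each arrow $d$ with the map $\xi\mapsto\min F_d(\xi)$. Composing from left to right, we get $ab=c$ for every triangle. Put $\sigma(s)=s^{01}1^{10}$. For each premise $st=w$,
\[
\sigma(s)\,t^{01}=s^{01}1^{10}1^{02}t^{21}=s^{01}1^{12}t^{21}=s^{02}t^{21}=w^{01},
\]
and therefore $\sigma(s)\sigma(t)=\sigma(w)$. The maps $\sigma(s)$ generate a finite monoid with identity $\sigma(1)$, so $\sigma(u)=\sigma(v)$. Since $s^{01}=\sigma(s)1^{01}$, we get $u^{01}=v^{01}$ and then $u'=v'$. By \eqref{eq:compose}, $F_q=F_z$, which is constant. By $M(T_q;X_0,X_3\mid\varnothing)$, the maximizers of $\Pr(X_0,T_q\mid X_3=\xi)$ form the product of $F_q(\xi)$ with a fixed set. The conclusion follows.

$\Longleftarrow$\quad Let $\mathcal{M}$ be a finite monoid that satisfies the premises and has $u\ne v$. Let $X_3$ range over $\{0,1\}$, and the other $X_i$ over $\mathcal{M}\times\{0,1\}$. Interpret the arrows by
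\begin{gather*}
s^{ij}(x,\beta)=(xs,\beta),\qquad q(\beta)=(1,\beta),\qquad z(\beta)=(1,0),\\
u'(\beta)=(u,\beta),\qquad v'(\beta)=(v,\beta),
\end{gather*}
and let $p(x,\beta)$ be $(1,\beta)$ if $x=u$ and $(1,0)$ otherwise. Then $ab=c$ for every triangle. Give each tag $B$ values, one of which is $*$. With brackets denoting indicators, let the distribution be proportional to
\begin{align*}
1+[T_q=*]&+\sum_d\,[T_d=*,\ X_{m'}=d(X_m)]\\
&+\sum_\Theta\,[T_\Theta=*,\ X_j=a(X_i),\ X_l=c(X_i)].
\end{align*}
Average out the variables that a given statement does not mention. Terms whose tag is mentioned are unchanged. For large $B$ the other tagged terms together contribute less than $1$, so they cannot displace a unique maximizer of the rest.

In the first statement of \eqref{eq:triangle}, the value $(a(X_i),c(X_i),*)$ uniquely maximizes the term of $\Theta$ and also maximizes the other remaining terms. In the second, $(d(X_m),*)$ does the same for the term of $d$. So these statements hold. The last two imposed statements hold because $z$ is constant and because of the term $[T_q=*]$. The conclusion fails, since $q$ is not constant.
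\end{proof}

\section{Conclusion and future work}
\label{sec:concl}

We have determined which MAP-independences follow from others in a given network structure. With one hypothesis variable, a search that uses inclusion and d-separation already draws every conclusion that the graph and the known irrelevant sets support. With a joint hypothesis, several premises can combine, and certificates describe all the ways in which they do. A certificate involves no parameters, so it can be found once and reused for all cases with the same query structure. Proposition~\ref{prop:sound} also carries over the margins by which the premises hold.

The completeness theorem concerns strictly positive networks with unrestricted domain sizes, and its counterexamples use very large domains. For prescribed cardinalities certificates remain sound, but further rules may hold. The effect of zero probabilities is open as well, and so is the complexity for a fixed number of hypothesis variables greater than one. Finally, the inferences in Section~\ref{sec:infer} have small certificates. It would be useful to know how many MAP computations such certificates save in networks used in practice.

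\end{document}
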